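# Entropy Thresholds for Bayesian Sequential Soft Classification with Many Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies the sequential soft classification of a Brownian motion's drift among $n$ equidistant candidates under the cross-entropy loss. With two classes, the optimal rule is both a threshold on the posterior entropy and a threshold on the largest posterior probability. We ask which description survives when there are many. Let $K$ be the squared signal-to-noise ratio divided by the observation cost. For $K>4$, we show that stopping when the entropy falls to $4/(K-4)$ is within $4/K$ of optimal for every $n$ and every prior. For fixed $K>4$, the gap vanishes as the largest prior weight tends to zero, and we find the value function up to $o(1)$. For thresholds on the largest posterior probability, the gap stays bounded away from zero for large uniform priors and is unbounded over general priors. For uniform priors we also solve the limiting problem in the window $K-4\asymp(\log n)^{-1/2}$, where constant entropy thresholds cease to be asymptotically optimal.

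## 1. Introduction and problem set-up

In the classic sequential test for the drift of a Brownian motion [18], an observer pays for time and finally names one of two hypotheses. Campbell and Zhang [7] solved a soft version, in which the observer reports a probability instead. We consider their problem with any number $n\ge2$ of classes.

Let $W$ be an $n$-dimensional Brownian motion, and let $\theta\in\{1,\dots,n\}$ be independent of $W$ with $\mathbb P(\theta=i)=\pi_i>0$. The observer sees
$$X_t=\frac{\alpha}{\sqrt2}\,e_\theta\,t+\sigma W_t ,$$
where $e_1,\dots,e_n$ is the standard basis and $\alpha,\sigma>0$. Any two candidate drifts are at distance $\alpha$.

At an $\mathbb F^X$-stopping time $\tau$, the observer reports the posterior $\Pi^i_\tau=\mathbb P(\theta=i\mid\mathcal F^X_\tau)$ and incurs the cross-entropy loss. With observation cost $c>0$ and $g(\pi):=-\sum_i\pi_i\log\pi_i$, the Bayes risk and the value function are
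$$\mathcal R(\tau):=\mathbb E[c\tau-\log\Pi_\tau^\theta]=\mathbb E[c\tau+g(\Pi_\tau)],\qquad V_*(\pi):=\inf_\tau\mathcal R(\tau). \tag{1}$$
Only integrable $\tau$ need be considered. We call $\mathcal R(\tau)-V_*(\pi)$ the *regret* of $\tau$. Following [7], we put $K:=\alpha^2/(c\sigma^2)$.

For $n=2$ this is the symmetric cross-entropy problem of [7]. There it is optimal to stop at once if $K\le8$, and otherwise when $\Pi^1$ leaves an interval $(A^*,1-A^*)$. Writing $H_t:=g(\Pi_t)$, this exit time belongs to both of the families
$$\tau_a:=\inf\{t\ge0:H_t\le a\},\qquad \nu_q:=\inf\{t\ge0:\max_i\Pi^i_t\ge1-q\}, \tag{2}$$
where $a>0$ and $0<q<1$. We call them *entropy rules* and *confidence rules*. For $n\ge3$ the families differ, and the free boundary problem has dimension $n-1$. Does either description of the binary solution remain correct when there are many classes?

We will find that the first one does, with an explicit level that depends on neither $n$ nor $\pi$. If $K\le4$ it is always optimal to stop at once. For $K>4$ the level is
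$$h:=\frac4{K-4}.$$
The regret of $\tau_h$ never exceeds $4/K$, and for fixed $K$ it tends to zero with $\max_i\pi_i$. The value function then has an explicit expansion. For the uniform prior and fixed $K>4$ it reads
$$V_*=\frac4K\Big(\log n+\frac12\log\log n+\log\frac{K-4}4+C_0\Big)+o(1), \tag{3}$$
where $C_0\approx0.147$ is given by a Gaussian integral. No sequence of confidence rules attains (3).

After a review of the literature in Section 1.1, Section 2 proves the bounds that hold for all $n$ and $\pi$. Section 3 characterizes the value function for diffuse priors. Section 4 treats information ratios near the critical value $K=4$. Section 5 derives (3) and compares the two families in (2), and Section 6 concludes.

### 1.1. Related literature

Sampling until a prescribed amount of Shannon information has been collected goes back to Lindley [13], and DeGroot [8] studied sequential experiments with general uncertainty functions. Entropy rules are now a common heuristic, for instance in early-exit networks [19]. The two families in (2) are compared geometrically and empirically, under the $0$–$1$ loss, in [12]. The soft classification problem of [7] has been extended to other binary posterior processes in [6].

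For hard classification with several hypotheses, the free boundary problem was studied by Caffarelli and Friedman [5]. The confidence rule is the multihypothesis sequential probability ratio test of Baum and Veeravalli [2]. The asymptotic optimality results in [2, 10, 14] fix $n$ and let the cost or the error probabilities vanish. Growing $n$ is treated in [15] and in the theory of feedback communication [4, 17, 20]. Those works concern error probabilities and give bounds, rates and exponents. We know of no earlier result that determines the value of (1) to $o(1)$ as $n\to\infty$, or that identifies a rule attaining it.

We borrow several ideas. The drift of the posterior entropy is a form of Duncan's identity [11], and the joint use of $H$ and $\log H$ is due to Burnashev [4]. Comparing a decision time with a passage time of the true likelihood is standard in feedback coding [17]. For uniform priors, the sum of the false likelihoods is the partition function of the random energy model [9], and Lemma 4.3 uses a truncation familiar from that subject [3]. The limit in Section 4 is a stopping problem for a running extremum of the kind studied in [16], and we solve it with an Azéma–Yor martingale [1].

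## 2. The entropy rule and the free boundary

After multiplying time by $\alpha^2/(4\sigma^2)$ and rescaling $X$, we may assume that
$$X_t=\sqrt2\,e_\theta t+W_t,\qquad c=\kappa:=4/K .$$
Bayes' rule gives $\Pi^i=L^i/Z$, where
$$L^i_t:=\pi_i\exp(\sqrt2X^i_t-t),\qquad Z_t:=\sum_iL^i_t .$$
Let $\overline W:=X-\sqrt2\int_0^\cdot\Pi_t\,dt$ be the innovation Brownian motion, so that $d\Pi^i=\sqrt2\,\Pi^i(d\overline W^i-\Pi\cdot d\overline W)$. Put
$$\ell^i:=\log(1/\Pi^i),\qquad s:=\sum_i(\Pi^i)^2,\qquad v:=\sum_i(\Pi^i)^2(\ell^i-H)^2 .$$
Itô's formula yields
$$d\log Z=s\,dt+\sqrt2\,\Pi\cdot d\overline W,\qquad dH=-(1-s)\,dt+\sqrt2\sum_i\Pi^i(\ell^i-H)\,d\overline W^i. \tag{4}$$

Hence $\mathcal R(\tau)=g(\pi)+\mathbb E\int_0^\tau(\kappa-1+s_t)\,dt$. The minimum of $s$ over the simplex is $1/n$, so $V_*\equiv g$ if and only if $K\le4n/(n-1)$. For $n=2$ this is the threshold $8$ of [7].

From now on $K>4$, so that $h=\kappa/(1-\kappa)$. By (4) we have $\mathbb E\tau=g(\pi)-\mathbb EH_\tau+\mathbb E\log Z_\tau$, and therefore
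$$\mathcal R(\tau)=\kappa\big(g(\pi)+\mathbb EJ_\tau\big),\qquad J_t:=\log Z_t+\frac{H_t}h. \tag{5}$$

Our first theorem bounds the regret of $\tau_h$ and places the free boundary between two constant entropy levels.

**Theorem 2.1.** *For every $n\ge2$, every prior $\pi$ and every $K>4$,*
$$\mathcal R(\tau_h)-V_*(\pi)\le\frac4K .$$
*Moreover, the stopping region satisfies*
$$\Big\{g\le\frac4{3K}\Big\}\subset\{V_*=g\}\subset\Big\{g\le\frac{16}{3(K-4)}\Big\}.$$

The proof compares $\log Z$ with two functions of the entropy. One is the logarithm. The other is defined by $\phi_0(0)=0$ and
$$\phi_0'(x)=\min\Big\{\frac1h,\Big(\frac1{3x}-1\Big)^+\Big\}.$$
Note that $\phi_0(x)\le x/h$, with equality for $x\le\kappa/3$.

**Lemma 2.2.** *The process $\log Z+\frac43\log H$ is a supermartingale. The processes $\log Z$ and $\log Z+\phi_0(H)$ are submartingales. Optional sampling applies to all three at integrable stopping times, and every $\tau_a$ is integrable.*

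*Proof.* Let $y:=\log(1/s)$. Jensen's inequality gives $0\le y\le H$, so
$$sy\le s(e^y-1)=1-s\le H .$$
With the weights $w_i=(\Pi^i)^2/s$, it also gives $\sum_iw_i\ell^i\le\log\sum_iw_i/\Pi^i=y$. Consequently
$$s(H-y)^2\le v\le\sum_i(\Pi^i\ell^i)^2+sH^2\le2H^2 .$$

By (4), the drift of $\log Z+\phi(H)$ is $s-(1-s)\phi'(H)+v\phi''(H)$. For $\phi=\frac43\log$ and $r=y/H$, this is at most
$$s\Big[1-\frac43\big(r+(1-r)^2\big)\Big]\le0 .$$
Itô's formula also applies to $\phi_0$, whose derivative is Lipschitz. The drift is then $s$ when $H>1/3$, and otherwise it is at least
$$1-H-H\Big(\frac1{3H}-1\Big)-\frac{2H^2}{3H^2}=0 .$$

All drift and diffusion coefficients involved are bounded, which justifies optional sampling. Finally, $H+\frac43\log H$ has drift at most $-1$ and is bounded below up to $\tau_a$. Hence $\mathbb E\tau_a<\infty$. ∎

Given levels $0<a\le\kappa/3$ and $A\ge4h/3$, define the *trimming* of a stopping time $\tau$ by
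$$\rho:=\tau\wedge\tau_a,\qquad\hat\tau:=\inf\{t\ge\rho:H_t\le A\}.$$
Then $\hat\tau\le\tau_a$. If $g(\pi)\ge a$, then $H_{\hat\tau}$ lies in $[a,A]$ and equals one of $H_\tau$, $a$ and $A$.

**Lemma 2.3.** *We have $\mathcal R(\hat\tau)\le\mathcal R(\tau)$.*

*Proof.* On $\{\tau>\tau_a\}$, Lemma 2.2 gives
$$\mathbb E[J_\tau\mid\mathcal F^X_\rho]\ge\mathbb E[\log Z_\tau+\phi_0(H_\tau)\mid\mathcal F^X_\rho]\ge\log Z_\rho+\phi_0(H_\rho)=J_\rho .$$
Thus $\mathbb EJ_\rho\le\mathbb EJ_\tau$. Next, $\hat\tau=\rho$ unless $H_\rho>A$, and in that case
$$\mathbb E[J_{\hat\tau}\mid\mathcal F^X_\rho]\le\log Z_\rho+\frac43\log\frac{H_\rho}A+\frac Ah<J_\rho. \tag{6}$$
The claim follows from (5). ∎

*Proof of Theorem 2.1.* Let $\tau$ be integrable. On $\{\tau\ge\tau_h\}$, the submartingale property of $\log Z$ gives
$$\mathbb E[J_{\tau_h}-J_\tau\mid\mathcal F^X_{\tau_h}]\le H_{\tau_h}/h\le1 .$$
On $\{\tau<\tau_h\}$, put $x=H_\tau/h$. The supermartingale of Lemma 2.2 gives
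$$\mathbb E[J_{\tau_h}-J_\tau\mid\mathcal F^X_\tau]\le\tfrac43\log x+1-x\le\tfrac43\log\tfrac43-\tfrac13<1 .$$
With (5), this proves the regret bound.

Now trim with $a=\kappa/3$ and $A=4h/3$. If $g(\pi)\le a$, every stopping time is trimmed to $0$. If $g(\pi)>A$, trimming strictly improves $\tau=0$, by (6). ∎

**Remark 2.4.** The constant $4$ in the regret bound is the best one valid for all $n$, $\pi$ and $K$. Take the uniform prior and $h=\log n$, so that $\tau_h=0$ and $J_0=1$. Let $t=\log n-(\log n)^{3/4}$. Conditioning on $(\theta,L^\theta)$ and using Jensen's inequality,
$$0\le\mathbb E\log Z_t\le\mathbb E\log(1+L^\theta_t)\to0,$$
since $\log L^\theta_t$ is normal with mean $-(\log n)^{3/4}$ and variance $2t$. Then $\mathbb EH_t=(\log n)^{3/4}+o(1)$, and so $\mathbb EJ_t\to0$.

## 3. The value function for diffuse priors

Assume that $\delta:=\max_i\pi_i\le1/e$. The weighted likelihood of the true class is
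$$Y_t:=L^\theta_t=\pi_\theta\exp(t+\sqrt2\,W^\theta_t).$$
Let $T$ be the first time at which $Y=1$. The observer does not see $T$, but its law is explicit. Given $\theta$, it is inverse Gaussian with mean $x=\log(1/\pi_\theta)$ and variance $2x$. Define
$$S(t):=\mathbb P(T>t),\qquad M(t):=\mathbb E(T-t)^+,\qquad m(t):=\frac{M(t)}{S(t)},$$
so that $m$ is the mean residual life of $T$. We also write $\psi(x):=x-1-\log x\ge0$. The following is our main result.

**Theorem 3.1.** *Fix $K_0>4$ and $D>0$. There are $C,\gamma>0$, depending only on $K_0$ and $D$, with the following property. Suppose that $4<K\le K_0$, $\delta\le1/e$, and*
$$\omega:=\frac1{(K-4)^2\log(1/\delta)}\le\frac1{16}.$$
*Then the regret of $\tau_h$ is at most $C\omega^\gamma$, and*
$$\Big|V_*(\pi)-\frac4K\Big(g(\pi)+\mathbb E\log m(T)+\log\frac{K-4}4\Big)\Big|\le C\omega^\gamma. \tag{7}$$
*Moreover, every integrable stopping time satisfies*
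$$\mathcal R(\tau)-V_*(\pi)\ge\frac4K\,\mathbb E\big[\psi(H_\tau/h)\wedge D\big]-C\omega^\gamma. \tag{8}$$

In particular, for fixed $K$ and $\delta\to0$, any rule with vanishing regret must have $H_\tau\to h$ in probability.

The proof starts from the identity
$$J_t=\log G_t+1-\log h+\psi(H_t/h),\qquad G_t:=Z_tH_t=\sum_iL^i_t\log\frac{Z_t}{L^i_t}. \tag{9}$$
The posterior itself does not concentrate, since false classes repeatedly take a large share of it. However, $G$ obeys a law of large numbers, and it is close to $M(T)$ whenever stopping is reasonable. The observer can therefore influence only the last term in (9), which vanishes at $H_t=h$.

We need three preliminaries. First, let $\varepsilon$ be the supremum of the density of $T$. Given $\theta$, this density is an absolute constant times $xt^{-3/2}e^{-(x-t)^2/(4t)}$, with $x\ge1$. Substituting $t=xr$ gives the first bound in
$$\varepsilon\le\frac C{\sqrt{\log(1/\delta)}},\qquad\frac{S(T)^2}{2\varepsilon}\le M(T)\le\mathbb ET=g(\pi). \tag{10}$$
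The lower bound on $M(T)$ holds because $M(t)=\int_t^\infty S$ and $S$ is $\varepsilon$-Lipschitz. Note that $S(T)$ is uniform on $(0,1)$.

Second, replace the $\theta$-th coordinate of $W$ by an independent Brownian motion and call the result $\tilde W$. The martingales
$$\tilde L^i_t:=\pi_i\exp(\sqrt2\,\tilde W^i_t-t)$$
are independent of each other and of $(\theta,Y)$, and $\tilde L^i=L^i$ for $i\ne\theta$. Put $\tilde Z:=\sum_i\tilde L^i$ and $R:=Z-Y=\tilde Z-\tilde L^\theta$. By the Cameron–Martin theorem,
$$\sum_i\mathbb E\big[\tilde L^i_t\,\Xi(\tilde L^i)\big]=\mathbb E[\Xi(Y)] \tag{11}$$
for every nonnegative functional $\Xi$ of the path up to time $t$. By optional sampling, (11) also holds for paths stopped on reaching $1$.

Third, call a random variable $\Theta\ge1$ *tame* if $\mathbb E\Theta^\gamma\le C$ for some $\gamma\in(0,1]$ and $C$ that do not depend on $n$ or $\pi$. Sums, products and positive powers of tame variables are tame. The variable $1/S(T)$ is tame. So are $\sup_t\tilde Z_t$ and $\sup_t1/Z_t$, because $\tilde Z$ and, by (4), $1/Z$ are positive martingales started at $1$. Below, $\Theta$ denotes a tame variable that may change between occurrences but never depends on $t$.

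**Lemma 3.2.** *Let $\eta(x):=x\log(1+1/x)$ and $F_t:=\sum_i\eta(\tilde L^i_t)$. Then*
$$|F_t-M(t)|\le\Theta\,(1+M(t))^{3/4}\qquad\text{for all }t\ge0 .$$

*Proof.* The function $\eta$ is concave and increasing, with values in $(0,1)$ and $\eta(0+)=0$. Hence $\bar F(t):=\mathbb EF_t$ is continuous and decreases to $0$, and $\operatorname{Var}F_t\le\bar F(t)$.

By (11), $\bar F(t)=\mathbb E\log(1+1/Y_t)$. By the Markov property, $M(t)=\mathbb E[\log(1/Y_t);T>t]$. Since $\sup_{u\ge T}\log(1/Y_u)$ is exponential with mean $1$, we obtain
$$M\le\bar F\le M+2 .$$

Write $\eta(\tilde L^i)=N^i-\Gamma^i$, with $N^i$ a martingale and $\Gamma^i$ increasing. Itô's formula for $\eta(\tilde L^i)^2$ gives, for $u\ge t$,
$$\mathbb E(N^i_u-N^i_t)^2\le\mathbb E\,\eta(\tilde L^i_u)^2+2\,\mathbb E(\Gamma^i_u-\Gamma^i_t)\le2\,\mathbb E\,\eta(\tilde L^i_t).$$
Let $N:=\sum_iN^i$ and $N^*_t:=\sup_{u\ge t}|N_u-N_t|$. Independence and Doob's inequality give $\mathbb E(N^*_t)^2\le8\bar F(t)$.

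For $k\ge1$, let $t_k\le t_k'$ be the endpoints of the interval $\{t:(k-1)^4\le\bar F(t)\le k^4\}$, when it is nonempty. Here $t_1'=\infty$ and $F_\infty=\bar F(\infty)=0$. Since $F-N$ decreases, on this interval
$$F_{t'_k}-2N^*_{t_k}\le F_t\le F_{t_k}+N^*_{t_k}.$$
It follows that $|F_t-\bar F(t)|\le4k^3+\zeta_k$ there, where
$$\zeta_k:=|F_{t_k}-\bar F(t_k)|+|F_{t'_k}-\bar F(t'_k)|+2N^*_{t_k},\qquad\mathbb E\zeta_k^2\le Ck^4 .$$
The second moment of $\sup_k\zeta_k/k^3$ is at most $C\sum_kk^{-2}$. As $k^3\le C(1+M(t))^{3/4}$ on the $k$-th interval, the lemma follows. ∎

**Proposition 3.3.** *Fix $a>0$. There is a tame $\Theta$, with constants depending only on $a$, such that at every time $t$ with $H_t\ge a$,*
$$\Big|\log\frac{G_t}{M(t\wedge T)}\Big|\le\log(1+\Theta\varepsilon^{1/4}),\qquad t\le T+2\log\big(\Theta(1+M(T))\big). \tag{12}$$
*If in addition $t<T$, then*
$$M(t)\le\Theta H_t,\qquad1\le\frac{M(t)}{M(T)}\le\Theta\,\varepsilon H_t. \tag{13}$$

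*Proof.* We first compare $G$ with $F$. The term $i=\theta$ of $G$ is $Y\log(1+R/Y)\in[0,R]$. For $i\ne\theta$,
$$L^i\log\frac Z{L^i}-\eta(L^i)=L^i\log\frac Z{1+L^i}\in\Big[L^i\log\frac R{1+R},\ L^i\log Z\Big].$$
Summing and using $0\le\eta\le1$ gives $F-2\le G\le F+R(1+\log Z)$. By Lemma 3.2,
$$|G_t-M(t)|\le\Theta\big[(1+M(t))^{3/4}+\log^+Z_t\big].$$

If $H_t\ge a$, this implies $aZ_t\le G_t\le\Theta(1+M(t)+\sqrt{Z_t})$. Solving for $Z_t$ and substituting back,
$$Z_t\le\Theta(1+M(t)),\qquad|G_t-M(t)|\le\Theta(1+M(t))^{3/4}. \tag{14}$$

The variable $\sup_{u\ge0}e^{u/2}/Y_{T+u}$ is tame, since its logarithm is exponential with mean $2$. For $t\ge T$, (14) therefore gives
$$e^{(t-T)/2}\le\Theta Y_t\le\Theta(1+M(T)).$$
This is the second part of (12). Since $M$ is decreasing and $1$-Lipschitz, we may now replace $M(t)$ by $M^\circ:=M(t\wedge T)$ in (14).

By (10), $1/M^\circ\le\Theta\varepsilon$ and $\varepsilon\le C$. So for some tame $\Theta_0$,
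$$|G_t/M^\circ-1|\le\Theta_0(M^\circ)^{-1/4}\le\Theta\varepsilon^{1/4}.$$
If $M^\circ\ge(2\Theta_0)^4$, then $M^\circ/G_t\le2$. Otherwise $M^\circ/G_t\le(2\Theta_0)^4/(aZ_t)$. In both cases $M^\circ/G_t\le\Theta$, and so also $|M^\circ/G_t-1|\le\Theta\varepsilon^{1/4}$. This proves (12).

If $t<T$, then $Z_t\le1+\tilde Z_t\le\Theta$, so $M(t)\le\Theta G_t\le\Theta H_t$. Dividing by $M(T)$ and using (10) gives (13). ∎

*Proof of Theorem 3.1.* Choose $a\le4/(3K_0)$ so small that $\psi(a/h)\ge D$ for all $K\in(4,K_0]$. Choose $A=C_Dh$ with $C_D\ge4/3$ and $\psi(C_D)\ge D$. The assumptions give
$$a\le h\le\sqrt{\log(1/\delta)}\le g(\pi),$$
so $H_{\tau_h}=h$. By (10), both $\varepsilon$ and $A\varepsilon$ are at most $C\sqrt\omega$.

Let $\tau$ satisfy $a\le H_\tau\le A$. By (12) and (13),
$$\Big|\log\frac{G_\tau}{M(T)}\Big|\le2\log(1+\Theta\omega^{1/8}).$$
Since $\log(1+x)\le x^\gamma/\gamma$, the right side has expectation $O(\omega^\gamma)$ after decreasing $\gamma$. Using (9) and $\mathbb E\log S(T)=-1$, we get
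$$\mathbb EJ_\tau=\mathbb E\log m(T)-\log h+\mathbb E\,\psi(H_\tau/h)+O(\omega^\gamma),$$
uniformly over such $\tau$.

By Lemma 2.3, these stopping times suffice in (1). The $\psi$-term is nonnegative and vanishes for $\tau_h$, which proves (7) and the regret bound. For (8), apply the last display to $\hat\tau$ and note that $\psi(H_{\hat\tau}/h)\ge\psi(H_\tau/h)\wedge D$. ∎

## 4. Asymptotic behavior near the critical information ratio

For the uniform prior and bounded $K$, Theorem 3.1 shows that $\tau_h$ is asymptotically optimal whenever $(K-4)\sqrt{\log n}\to\infty$. We now show that this scale is sharp, and we find the solution at that scale.

Let $\xi$ be standard normal, and put
$$\bar\Phi(x):=\mathbb P(\xi>x),\qquad\mu(x):=\mathbb E(\xi-x)^+,\qquad m_0:=\mu/\bar\Phi,\qquad d_n:=\sqrt{2\log n}.$$
For the uniform prior, $(T-\log n)/d_n$ has mean $0$ and variance $1$, and it converges in law to $\xi$. Hence
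$$S(\log n+d_nx)\to\bar\Phi(x),\qquad\frac{M(\log n+d_nx)}{d_n}\to\mu(x),\qquad x^-\le\frac{M(\log n+d_nx)}{d_n}\le1+x^-, \tag{15}$$
where both limits are locally uniform.

Given $\lambda>0$, define $f$ on $[0,1)$ by $f(0)=0$ and $f(\bar\Phi(x))=\lambda\mu(x)$. Consider the equation
$$u\big(e^{Q'(u)}-1-Q'(u)\big)=f(u)-Q(u),\qquad Q(0)=0,\quad Q'\ge0. \tag{16}$$
Put $b(u):=ue^{Q'(u)}$ and $b(1):=\infty$, and let $\underline Z_t:=\min_{r\le t}Z_r$.

**Theorem 4.1.** *Let the prior be uniform, and let $K=K_n$ satisfy $(K-4)\sqrt{(\log n)/8}\to\lambda\in(0,\infty)$. Then*
$$V_*=\frac4K\log n+Q(1)+o(1).$$
*The stopping time $\tau^b:=\inf\{t:Z_t\ge b(\underline Z_t)\}$, trimmed at $a=1/4$ and $A=4h/3$, has vanishing regret. The regret of the best entropy rule has a positive lower limit.*

We first solve (16).

**Lemma 4.2.** *Equation (16) has a unique solution $Q\in C^1[0,1)$, and $Q(1):=Q(1-)$ is finite. On $(0,1)$ we have $b(u)>u$ and $b>f$. As $u\uparrow1$, we have $b\to\infty$ and $f/b\to1$.*

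*Proof.* Let $\chi$ be the inverse of $y\mapsto e^y-1-y$ on $[0,\infty)$, extended by $0$ to the negative axis. Every solution of (16) solves
$$Q'=\chi\big((f-Q^+)/u\big),\qquad Q(0)=0 .$$
The right side is continuous, nonincreasing in $Q$, and bounded by $\sqrt{2f(u)/u}$. This bound vanishes at $0$ and is integrable, because $f(u)/u=\lambda m_0(x)$ at $u=\bar\Phi(x)$. Peano's theorem gives a solution with $Q(1)<\infty$, and monotonicity gives uniqueness.

Since $f'>0$ and $Q'=0$ wherever $Q\ge f$, we have $Q<f$ on $(0,1)$. So (16) holds, $Q$ is smooth on $(0,1)$, and $b(u)>u$. We may rewrite (16) as
$$b-f=u+uQ'-Q. \tag{17}$$
Differentiating gives $b'-f'=ub'/b$, so $b'=f'/(1-u/b)>0$. Thus $b-f$ increases strictly from $0$. Finally, $f(1-)=\infty$, and (17) gives $b-f\le1+\log(b/u)$. ∎

The next lemma shows that $\underline Z$ serves as a clock.

**Lemma 4.3.** *Along any sequence of priors with $\delta\to0$, the following limits hold in probability.*

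(i) *$\sup_{T\le t\le T+w}|R_t-S(T)|\to0$, for any deterministic $w\ge0$ with $\varepsilon w\to0$.*

(ii) *$\sup_{t\ge0}|\underline Z_t-S(t\wedge T)|\to0$.*

*In addition, $\mathbb E|1/Z_t-1|\le2\,\mathbb P(T\le t)+2\sqrt\varepsilon$ for every $t$.*

*Proof.* Let $T_i$ be the first time at which $\tilde L^i=1$. By (11),
$$\sum_i\mathbb P(T_i\in dr)=\mathbb P(T\in dr)\le\varepsilon\,dr .$$
Fix $t$. For $u\ge t$, split $\tilde Z_u=Z'_u+Z''_u$, where $Z'$ collects the indices with $T_i\le t$. Then $\sqrt{Z'}$ is a supermartingale, and
$$\mathbb E\sqrt{Z'_t}\le\sum_i\mathbb E\Big[\sqrt{\tilde L^i_t};\,T_i\le t\Big]\le\int_0^te^{-(t-r)/4}\varepsilon\,dr\le4\varepsilon .$$

With probability at least $1-\varepsilon w$, the process $Z''$ agrees on $[t,t+w]$ with the martingale $\sum_i\tilde L^i_{u\wedge T_i}\mathbf 1_{\{T_i>t\}}$. By (11) and independence, this martingale has mean $S(t)$, and its variance at time $t+w$ is at most
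$$\mathbb E[Y_{(t+w)\wedge T};\,T>t]=\mathbb E[e^{-2(T-t-w)^+};\,T>t]\le\varepsilon(w+\tfrac12). \tag{18}$$
Here we used that $e^{-2t}Y_t$ is a martingale. The maximal inequalities now give
$$\sup_{t\le u\le t+w}|\tilde Z_u-S(t)|\to0\quad\text{in probability, uniformly in }t. \tag{19}$$
Since $T$ is independent of $\tilde Z$ and $\mathbb P(\sup_t\tilde L^\theta_t>x)\le\delta/x$, part (i) follows.

For (ii), first fix a deterministic time $t$. By (18) and (19) with $w=0$,
$$Z_t\le S(t)+o_{\mathbb P}(1)\quad\text{on }\{T>t\}.$$
Suppose next that the positive martingale $\tilde Z$ falls to $S(t)-2x$ before time $t$, for some fixed $x>0$. By Markov's inequality, it is then below $S(t)-x$ at time $t$ with conditional probability at least $x$. By (19), such a fall has vanishing probability. Since $Z\ge\tilde Z-\tilde L^\theta$, we get
$$\underline Z_t\ge S(t)-o_{\mathbb P}(1).$$

Apply both bounds at the finitely many times where $S$ is a multiple of $1/k$, use monotonicity, and let $k\to\infty$. This gives
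$$S(t)-o_{\mathbb P}(1)\le\underline Z_t\le S(t\wedge T)+o_{\mathbb P}(1)\quad\text{simultaneously for all }t .$$
Now take $w=\varepsilon^{-1/2}$. Then $S(T+w)\ge S(T)-\sqrt\varepsilon$. With probability tending to one, $Y\ge1$ after $T+w$, so that $\underline Z$ is constant from then on. This proves (ii).

Finally, $Z_t$ is the density of the law of $X$ on $[0,t]$ with respect to Wiener measure, under which $Z$ has the law of $\tilde Z$. Hence
$$\mathbb E|1/Z_t-1|=\mathbb E|1-\tilde Z_t|=2\,\mathbb E(1-\tilde Z_t)^+\le2\,\mathbb E(1-Z''_t)^+ .$$
The last claim follows from (18) with $w=0$. ∎

*Proof of Theorem 4.1.* We have $d_n/h\to\lambda$ and $\kappa\to1$. By (5), the expansion amounts to $\inf_\tau\mathbb EJ_\tau\to Q(1)$.

*A martingale.* The positive continuous martingale $1/Z$ tends to $0$. Optional stopping therefore gives, for finite stopping times $\tau$,
$$\mathbb P\Big(\inf_{r\ge\tau}Z_r\le x\,\Big|\,\mathcal F^X_\tau\Big)=\frac x{Z_\tau},\qquad0<x\le Z_\tau .$$
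In particular, $\underline Z_\infty$ is uniform on $(0,1)$. Define
$$\mathcal M_\tau:=\mathbb E[1+\log b(\underline Z_\infty)\mid\mathcal F^X_\tau].$$
These variables have mean $Q(1)$, and they are uniformly integrable over all $n$ and $\tau$. For $\tau>0$, write $z=Z_\tau$ and $u=\underline Z_\tau<1$. By (17),
$$\mathcal M_\tau=1+\Big(1-\frac uz\Big)\log b(u)+\frac1z\int_0^u\log b(r)\,dr=\log z+\frac{f(u)}z-\psi\Big(\frac{b(u)}z\Big). \tag{20}$$

Consider any events on which $H_\tau\ge a$ and $x_n:=(\tau\wedge T-\log n)/d_n$ is tight. On them, (12), (15) and Lemma 4.3(ii) give
$$G_\tau/h=\lambda\mu(x_n)+o_{\mathbb P}(1),\qquad\underline Z_\tau=\bar\Phi(x_n)+o_{\mathbb P}(1).$$
Since $1/Z_\tau$ is tight, it follows that
$$\frac{H_\tau}h=\frac{f(\underline Z_\tau)}{Z_\tau}+o_{\mathbb P}(1),\qquad J_\tau=\mathcal M_\tau+\psi\Big(\frac{b(\underline Z_\tau)}{Z_\tau}\Big)+o_{\mathbb P}(1). \tag{21}$$

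*Lower bound.* By Lemma 2.3 we may assume that $a\le H_\tau\le A$. Then $x_n$ is tight by (13) and (15), so (21) holds. Since $J_\tau\ge\log\underline Z_\infty$, the negative parts of $J_\tau-\mathcal M_\tau$ are uniformly integrable. Hence $\liminf\mathbb EJ_\tau\ge Q(1)$. Moreover, $\mathbb EJ_\tau\to Q(1)$ along a subsequence only if $b(\underline Z_\tau)/Z_\tau\to1$ in probability along it.

*Upper bound.* Choose $u_0<1$ with $b>2$ on $[u_0,1]$. If $\tau^b\le t$, then $Z$ leaves $[u_0,2]$ by time $t$. Apply Doob's inequality to $|1/Z-1|$ and use Lemma 4.3. For $x\ge1$, this gives
$$\mathbb P(\tau^b\le\log n-d_nx)\le C(x^{-2}+\sqrt\varepsilon).$$
The event is empty if $x>d_n/2$, and $\varepsilon\le C/d_n$. So its probability is at most $Cx^{-1/2}$.

Let $\rho=\tau^b\wedge\tau_a$. On $\{\rho=\tau^b\}$, this tail bound with (12) and (15) shows that $H_\rho/h\le\Theta$. It also shows that (21) applies, so $J_\rho=\mathcal M_\rho+o_{\mathbb P}(1)$ there. On the complementary event, $H_\rho/h=a/h\to0$.

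On both events we have $\log Z_\rho\le\mathcal M_\rho$. Indeed, $u\le z\le b(u)$ at time $\rho$. The function $f(u)/z-\psi(b(u)/z)$ in (20) is concave in $1/z$, and it takes the nonnegative values $Q(u)/u$ and $f(u)/b(u)$ at the endpoints.

Let $\hat\tau$ be the trimming of $\tau^b$. By (6),
$$\mathbb E[J_{\hat\tau}\mid\mathcal F^X_\rho]\le\log Z_\rho+\min\Big\{\frac{H_\rho}h,\ \frac43+\frac43\log^+\frac{H_\rho}h\Big\}.$$
The positive part of $\mathbb E[J_{\hat\tau}\mid\mathcal F^X_\rho]-\mathcal M_\rho$ therefore tends to $0$ in probability. It is bounded by $\frac43(1+\log\Theta)$, which is uniformly integrable. Thus $\limsup\mathbb EJ_{\hat\tau}\le Q(1)$.

*Entropy rules.* Suppose that $\tau=\tau_{a_n}$ has vanishing regret along a subsequence. After trimming and passing to a further subsequence, we may assume that $a_n\in[a,A]$ and $a_n/h\to\beta$. By (21) and the lower bound, $(f/b)(\underline Z_\tau)\to\beta$ in probability.

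Since $\underline Z_\tau$ is tight in $(0,1)$ and $f<b$, we have $\beta<1$. On the other hand, $\mathbb P(\underline Z_\tau>u)\ge\mathbb P(\underline Z_\infty>u)=1-u$ for every $u<1$, and $f/b\to1$ at $1$. This forces $\beta=1$, a contradiction. ∎

## 5. Illustration and comparison with the classic rule

We return to fixed $K>4$, and begin by evaluating (7) for the uniform prior.

**Corollary 5.1.** *For the uniform prior and fixed $K>4$, the expansion (3) holds with $C_0=\frac12\log2+\mathbb E\log m_0(\xi)$.*

*Proof.* By (15), $m(T)/d_n$ converges in law to $m_0(\xi)$. By (10) and (15),
$$\frac{S(T)}C\le\frac{m(T)}{d_n}\le\frac{1+|T-\log n|/d_n}{S(T)},$$
so the logarithms are uniformly integrable. Hence $\mathbb E\log m(T)=\log d_n+\mathbb E\log m_0(\xi)+o(1)$, and (7) applies. ∎

We now turn to confidence rules, whose level $q$ may be tuned to $n$, $\pi$ and $K$.

**Theorem 5.2.** *Fix $K>4$.*

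(i) *For the uniform prior,*
$$\liminf_{n\to\infty}\Big(\inf_q\mathcal R(\nu_q)-V_*\Big)\ge\frac4K\,\Delta,\qquad\Delta:=\log\mathbb E\,m_0(\xi)-\mathbb E\log m_0(\xi)>0 .$$

(ii) *Let $n=k+k^2$. Spread half of the prior mass evenly over $k$ classes, and the other half evenly over the remaining $k^2$. Then $\inf_q\mathcal R(\nu_q)-V_*\to\infty$ as $k\to\infty$.*

*Proof.* In both cases $\varepsilon\le C(\log n)^{-1/2}$. Take levels $q=q_n$ and a subsequence along which $\nu=\nu_q$ has bounded regret. Since $D$ in (8) is arbitrary, $\log H_\nu$ is tight.

Proposition 3.3 and (10) then show that $T\le\nu\le T+3\log\log n$ with probability tending to one, and that $G_\nu/M(T)\to1$ in probability. Lemma 4.3(i) gives $R_\nu/S(T)\to1$ in probability.

Since $Z_\nu=G_\nu/H_\nu\to\infty$ in probability, the true class is the most likely one at time $\nu$ with probability tending to one. When this happens and $\nu>0$, continuity gives $q=R_\nu/Z_\nu$. We conclude that
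$$H_\nu=q\,m(T)\,(1+o_{\mathbb P}(1)). \tag{22}$$
In particular, $\log(q\,m(T))$ is tight.

In case (i), pass to a further subsequence along which $qd_n/h\to\beta\in(0,\infty)$. Then $H_\nu/h$ converges in law to $\beta m_0(\xi)$. Letting $n\to\infty$ and then $D\to\infty$ in (8), the lower limit of the regret is at least $\kappa\,\mathbb E\,\psi(\beta m_0(\xi))$. The minimum of this expression over $\beta$ is $\kappa\Delta$, and $\Delta>0$ by Jensen's inequality.

In case (ii), suppose first that $\theta$ lies in the smaller group. Then
$$m(T)\ge M(T)\ge\mathbb ET-T=\tfrac12\log k+O_{\mathbb P}(\sqrt{\log k}).$$
If $\theta$ lies in the larger group, then $m(T)=O_{\mathbb P}(\sqrt{\log k})$, because $1/S(T)$ is tight and
$$M(t)\le(\log(2k^2)-t)^++\sqrt{2\log(2k^2)} .$$
Each case has probability $1/2$, so $\log(q\,m(T))$ cannot be tight. Hence no subsequence has bounded regret. ∎

Numerical integration gives $C_0\approx0.147$ and $\Delta\approx0.098$. These values are not used in the proofs.

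Formula (22) explains why the two families separate. The expected loss at stopping is, to first order, the probability that the leading class is wrong multiplied by $m(T)$, which measures the entropy of the remaining classes. A confidence rule fixes the first factor, but the second is random. By (8), it is their product that must be held constant.

## 6. Conclusion

For equidistant drifts, the cross-entropy loss and $K>4$, the binary solution of [7] carries over to many classes as an entropy threshold. The level $4/(K-4)$ has regret at most $4/K$ for every prior. For fixed $K$ and diffuse priors it is asymptotically optimal, and the value function is explicit to $o(1)$. Several questions remain open.

(i) Theorem 3.1 keeps $K$ bounded. Theorem 2.1 covers $K\to\infty$ with regret $O(1/K)$, but a rule with regret $o(1/K)$, uniformly in $n$, remains to be found.

(ii) We have not optimized the exponent $\gamma$, and we have not shown that the lower bound in Theorem 5.2(i) is attained.

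(iii) Our proofs use the equal distances between the drifts and the form of the cross-entropy loss. It would be interesting to know which statistic replaces the entropy for other configurations and other proper losses.
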